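# Affine-Invariant Hessian Estimation and Superlinear Directional Search

Claude

*Autonomous unpublished manuscript*

**Key words:** derivative-free optimization, conjugate directions, random search, self-concordance, superlinear convergence

**AMS Subject Classification:** 90C56, 90C53, 65K05

## Abstract

We study a randomized conjugate directions method that performs exact line searches and observes the objective only along its search lines. Leventhal and Lewis proved $n$-step superlinear convergence of a related method on strictly convex quadratics. We prove an explicit global superlinear rate, with high probability, for every self-concordant function that has a positive definite Hessian and a minimizer. For functions whose Hessians vary by a small relative amount $\delta$, we also show that every directional search method needs, asymptotically and in the worst case, $n-1$ lines for each reduction of the error by a factor of roughly $\delta$. Variants of our method approach this count.

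## 1 Introduction and Motivation

A directional search method becomes fast once its directions reflect the Hessian $H$ of the objective. Leventhal and Lewis [9] proposed learning $H$ by repeatedly correcting an estimate $B$ along a uniformly random unit vector $d\in\mathbf R^n$:

$$B_+=B+\big(d^T(H-B)d\big)dd^T. \tag{1.1}$$

They showed that the mean squared Frobenius error is multiplied by at most $1-\frac2{n(n+2)}$ per update. Pairing each line search with one such curvature probe, they obtained a conjugate directions algorithm that is $n$-step superlinearly convergent on strictly convex quadratics [9, Theorem 3.6].

Stich, Müller and Gärtner [18] refined the analysis of Equation 1.1 and proved linear rates for the associated random search on strongly convex functions. Faster local convergence has been studied for Newton-type methods that estimate a full gradient [11, 12]. With exact gradients, explicit superlinear rates are known locally for randomized quasi-Newton methods [10], and globally for BFGS on self-concordant functions [8]. We know of no explicit global superlinear rate for a direction set method that learns only from its own line searches.

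We work in the framework of [9], where line searches are exact and second derivatives along a line are available. Our method proceeds in sweeps of $n$ line searches and makes no probes off the search lines. Let $\epsilon_k$ be the gap between the function value after $k$ sweeps and the optimal value. Our main result, Theorem 3.9, concerns self-concordant functions with a positive definite Hessian and a minimizer. From any starting point, with probability at least $1-p$,

$$\epsilon_{k+1}\le\Big(1-\frac1n\Big)^{k-K}\epsilon_k\quad\text{for all }k\ge K,\qquad K=O\Big(n\ln\frac{n\kappa_0}{p}+n^3\epsilon_0\Big).$$

Here the first sweep uses the coordinate directions, and $\kappa_0$ is the condition number of the initial Hessian. Compared with [9, Theorem 3.6], the objective need not be quadratic, the rate is explicit, and each sweep examines $n$ lines rather than $2n$.

Section 2 develops the Hessian estimate, allowing for inexact curvatures and a moving target. Section 3 presents the algorithm, proves its convergence, and shows in what sense the count of $n$ lines is within one of the best possible.

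To see why we replace Equation 1.1, suppose that $B$ already equals a positive definite $H$, but that the measured curvature is too small by the factor $1-\delta$. Errors of this kind arise whenever the Hessian varies from point to point. Then $B_+=H-\delta(d^THd)dd^T$, and the relative error satisfies

$$\mathbf E\|H^{-1/2}(H-B_+)H^{-1/2}\|_2=\delta\,\mathbf E\big[(d^THd)(d^TH^{-1}d)\big]=\delta\,\frac{\operatorname{tr}H\operatorname{tr}H^{-1}+2n}{n(n+2)}\ge\frac{\delta\,\kappa(H)}{n(n+2)}.$$

On an ill-conditioned problem, one slightly inaccurate measurement can therefore ruin a perfect estimate. An update that commutes with linear changes of variables cannot depend on $\kappa(H)$ in this way.

## 2 Affine-Invariant Hessian Estimation

Throughout, $n\ge2$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line unless they carry a subscript. For positive definite matrices, we write $\|x\|_H=\sqrt{x^THx}$, and we write $H'\approx_\delta H$ when $e^{-\delta}H\preceq H'\preceq e^\delta H$.

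We store the estimate in the form $B=(UU^T)^{-1}$, so that the columns $u_1,\dots,u_n$ of the invertible matrix $U$ are $B$-conjugate. Given positive measurements $h_i$ of the curvatures $u_i^THu_i$, we rescale the columns and then mix them:

$$V=U\operatorname{Diag}(h_1,\dots,h_n)^{-1/2},\qquad U_+=VPQ. \tag{2.1}$$

Here $Q$ is a fixed orthogonal matrix and $P$ is a uniformly random signed permutation matrix. The new estimate is

$$B_+=B+\sum_i(h_i-u_i^TBu_i)\,Bu_iu_i^TB.$$

It consists of $n$ corrections of the form of Equation 1.1, made in the metric of $B$, and it is always positive definite.

Rescaling followed by an orthogonal transformation is an idea of Powell [17], developed by Brodlie [2] and Nazareth [13]. A randomized relative drives the evolution strategy analyzed in [7]. With uniformly random rotations, the same matrix iteration appears in work on Gaussianization [4, 6], where progress is measured by a log-determinant.

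We measure progress by the *defect*

$$\Gamma(U,H)=\sum_i\big(M_{ii}(M^{-1})_{ii}-1\big),\qquad M=U^THU. \tag{2.2}$$

We take this potential from Detherage and Shah [5], who found its exact expected decrease when a random set of columns is orthogonalized. Each summand is nonnegative, and the defect is unchanged by scaling or permuting the columns of $U$. If $M$ has unit diagonal and eigenvalues $\lambda_i$, then $\Gamma=\sum_i(\lambda_i-1)^2/\lambda_i$. In that case

$$\lambda_{\max}\le\min\{n,2+\Gamma\},\qquad \lambda_{\min}^{-1}\le2+\Gamma,\qquad\|M-I\|_F^2\le\lambda_{\max}\Gamma. \tag{2.3}$$

**Theorem 2.4** *Let $H$ be positive definite and $V$ invertible, and suppose that the diagonal entries of $V^THV$ lie in $[e^{-\delta},e^\delta]$. Define $\sigma=\sum_{i,j}Q_{ij}^4$ and $\theta=\frac{2(n-\sigma)}{n(n-1)}$. Then*

$$\mathbf E[\Gamma(VPQ,H)]\le(e^{2\delta}-\theta)\,\Gamma(V,H)+n(\cosh2\delta-1),$$

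*with equality when $\delta=0$.*

**Proof** Put $M=V^THV$, $N=M^{-1}$ and $\Gamma=\Gamma(V,H)$. If $r_1,\dots,r_n$ are the columns of $PQ$, then

$$n+\Gamma(VPQ,H)=\sum_i(r_i^TMr_i)(r_i^TNr_i).$$

Averaging over the signs removes every monomial that contains an entry of $r_i$ to an odd power. Set $\beta=1-\sigma/n\in[0,1]$. Averaging over the permutation gives, for $a\ne b$,

$$\sum_i\mathbf E[r_{ia}^4]=1-\beta,\qquad\sum_i\mathbf E[r_{ia}^2r_{ib}^2]=\frac{\beta}{n-1}=\frac\theta2.$$

Hence

$$n+\mathbf E[\Gamma(VPQ,H)]=(1-\beta)(n+\Gamma)+\frac\beta{n-1}\sum_{a\ne b}M_{aa}N_{bb}+\theta\sum_{a\ne b}M_{ab}N_{ab}.$$

The last sum equals $-\Gamma$, because $\operatorname{tr}MN=n$. For the other sum, pairing each ratio with its reciprocal shows that

$$\sum_{a\ne b}M_{aa}N_{bb}=\sum_{a\ne b}\frac{M_{aa}}{M_{bb}}(M_{bb}N_{bb}-1)+\sum_{a\ne b}\frac{M_{aa}}{M_{bb}}\le(n-1)\big(e^{2\delta}\Gamma+n\cosh2\delta\big).$$

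Substituting and using $\beta\le1$ proves the inequality. When $\delta=0$, every step is an equality. $\square$

From now on, $Q$ is the orthogonal Hartley matrix, with entries $Q_{jk}=(\cos\phi_{jk}+\sin\phi_{jk})/\sqrt n$, where $\phi_{jk}=2\pi jk/n$ for $0\le j,k<n$. With a fast transform [1], Equation 2.1 costs $O(n^2\log n)$ arithmetic operations. We have

$$n^2Q_{jk}^4=\tfrac32+2\sin2\phi_{jk}-\tfrac12\cos4\phi_{jk}.$$

For fixed $j$, the sines sum to zero and the cosines sum to $0$ or $n$. Thus $\sigma\le\frac32$, and $\sigma=1$ when $n=2$. It follows that

$$\theta\ge\frac2{n+1}\ge\frac4{3n}. \tag{2.5}$$

When Equation 2.1 is iterated, we use independent matrices $P_0,P_1,\dots$ and write $\mathcal F_k$ for the $\sigma$-algebra generated by $P_0,\dots,P_{k-1}$.

**Corollary 2.6** *Fix a positive definite $H$ and $0\le\delta\le\frac1{7n}$. Iterate Equation 2.1 with measurements that may depend on the past and satisfy $e^{-\delta}\le h_i/(u_i^THu_i)\le e^\delta$. Then $\Gamma_k=\Gamma(U_k,H)$ satisfies*

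$$\mathbf E[\Gamma_{k+1}\mid\mathcal F_k]\le\Big(1-\frac1n\Big)\Gamma_k+3n\delta^2,\qquad\mathbf E[\Gamma_k]\le\Big(1-\frac1n\Big)^k\Gamma_0+3n^2\delta^2.$$

*If $\delta=0$, then $\mathbf E[\Gamma_k]=(1-\theta)^k\Gamma_0$.*

**Proof** For such $\delta$ we have $e^{2\delta}\le1+\frac1{3n}$ and $\cosh2\delta-1\le3\delta^2$. Apply Theorem 2.4 with Inequality 2.5, and sum the geometric series. $\square$

Thus $n$ exact curvatures multiply the expected defect by at most $1-\frac2{n+1}$. The bound in [9] for the squared Frobenius error after $n$ curvatures is at least $1-\frac2{n+2}$. More importantly for us, the error term in Corollary 2.6 does not involve $\kappa(H)$.

In an optimization algorithm the Hessian also moves, so we next bound the effect of changing $H$.

**Lemma 2.7** *If $H'\approx_\delta H$, then $\sqrt{\Gamma(U,H')}\le e^\delta\sqrt{\Gamma(U,H)}+\sqrt n\,(e^\delta-1)$.*

**Proof** Let $u$ be a column of $U$, and let $w^T$ be the corresponding row of $U^{-1}$. Since $w^Tu=1$, the associated summand in Equation 2.2 is

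$$\gamma(H)^2:=\|u\|_H^2\|w\|_{H^{-1}}^2-1=\|u\|_H^2\min_{\alpha\in\mathbf R}\|w-\alpha Hu\|_{H^{-1}}^2.$$

After a change of variables and a scaling, we may assume that $H=I$ and $\|u\|=1$. Then $\gamma(I)=\|w-u\|$, and choosing $\alpha=1$ gives

$$\gamma(H')\le e^{\delta/2}\Big(\|w-u\|_{H'^{-1}}+\|(H'^{-1/2}-H'^{1/2})u\|\Big)\le e^\delta\gamma(I)+e^\delta-1.$$

The triangle inequality in $\mathbf R^n$ completes the proof. $\square$

**Theorem 2.8** *Suppose that $H'\approx_\delta H$ and that $e^{-\delta}\le h_i/(u_i^THu_i)\le e^\delta$ for all $i$. Put $G=\Gamma(U,H)$ and $\tau=\delta\big(1+\sqrt{n/(1+G)}\big)$. Then the update in Equation 2.1 satisfies*

$$\mathbf E[1+\Gamma(U_+,H')]\le e^{14\tau}\Big(1+\Big(1-\frac1n\Big)G\Big).$$

**Proof** Write $\mu=\sqrt{n/(1+G)}$, $G'=\Gamma(U,H')$ and $Z=1+(1-\frac1n)G$. Lemma 2.7 and the bound $e^\delta-1\le\delta e^\delta$ give

$$\sqrt{1+G'}\le e^\delta(1+\mu\delta)\sqrt{1+G}\le e^\tau\sqrt{1+G}.$$

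Consequently $1+(1-\frac1n)G'\le e^{2\tau}Z$.

The diagonal entries of $V^TH'V$ lie in $[e^{-2\delta},e^{2\delta}]$. Moreover $e^{4\delta}-\frac1n\le e^{8\delta}(1-\frac1n)$, since $n\ge2$. Theorem 2.4 therefore yields

$$\mathbf E[1+\Gamma(U_+,H')]\le e^{10\tau}Z+n(\cosh4\delta-1).$$

Now $n=\mu^2(1+G)\le2\mu^2Z$, and comparing power series shows that $\mu^2(\cosh4\delta-1)\le\cosh4\tau-1$. The last term is thus at most $(e^{4\tau}-1)Z$. Finally, $e^{10\tau}+e^{4\tau}-1\le e^{14\tau}$. $\square$

This recursion limits how often the defect can be large. Counting bad iterations by means of a potential is familiar from the analysis of BFGS [3]. We will use Ville's inequality: a nonnegative supermartingale $W_k$ satisfies $\operatorname{pr}\{\sup_kW_k>a\}\le\mathbf E[W_0]/a$.

**Lemma 2.9** *Let $G_k$ and $\eta_k$ be nonnegative adapted sequences, with $G_0$ deterministic, such that*

$$\mathbf E[1+G_{k+1}\mid\mathcal F_k]\le e^{\eta_k}\Big(1+\Big(1-\frac1n\Big)G_k\Big).$$

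*Let $b_k$ be the number of indices $j<k$ with $G_j>1$. Then, with probability at least $1-p$,*

$$b_k\le2n\Big(\ln\frac{1+G_0}p+\sum_{j<k}\eta_j\Big)\quad\text{for all }k.$$

**Proof** If $G>1$, then $1+(1-\frac1n)G\le e^{-1/(2n)}(1+G)$. Hence

$$W_k=(1+G_k)\exp\Big(\frac{b_k}{2n}-\sum_{j<k}\eta_j\Big)$$

is a nonnegative supermartingale. With probability at least $1-p$ it never exceeds $(1+G_0)/p$, and taking logarithms gives the result. $\square$

## 3 Applications to Algorithms

### Conjugate Directions Without Probes

Direction set methods that learn from their own line searches go back at least to Powell [16]. A recurring difficulty is that the directions can become nearly dependent. The orthogonal transformations of [2, 13, 17] were designed to avoid this, and Nazareth [13] proved convergence to conjugacy on quadratics for a class of cyclic patterns. Toint and Callier [19] obtained asymptotic superlinear convergence for methods of Powell's type, under hypotheses on the directions generated. The results of Section 2 give quantitative control of the directions from any starting point.

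In this section, $f$ is twice continuously differentiable on an open convex set, its Hessian is positive definite, and the set $\{x:f(x)\le f(x_0)\}$ is compact. We write $x^*$ for the minimizer, $f^*=f(x^*)$ and $H^*=\nabla^2f(x^*)$.

**Algorithm 3.1** *Choose a point $x_0$ and an invertible matrix $U_0$. For $k=0,1,2,\dots$, let $u_1,\dots,u_n$ be the columns of $U_k$, set $y_0=x_k$, and perform the following sweep.*

1. *For $i=1,\dots,n$, find $y_i=y_{i-1}+t_iu_i$ by an exact line search, and put*
$$h_i=\frac{2\big(f(y_{i-1})-f(y_i)\big)}{t_i^2}.$$
*If $t_i=0$, let $h_i$ be the second derivative of $t\mapsto f(y_i+tu_i)$ at zero.*
2. *Set $x_{k+1}=y_n$ and $U_{k+1}=U_k\operatorname{Diag}(h_1,\dots,h_n)^{-1/2}P_kQ$.*

By Taylor's theorem at $y_i$, we have $h_i=u_i^T\nabla^2f(z)u_i$ for some $z\in[y_{i-1},y_i]$. We call the union of these segments the *path* of the sweep.

The algorithm has no tuning parameters, and its linear algebra costs $O(n\log n)$ operations per line search. It commutes with affine changes of variables, and multiplying $f$ by a positive constant leaves the iterates unchanged.

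We first show that a sweep along directions with a small defect is effective.

**Lemma 3.2** *Suppose that $\nabla^2f\approx_\delta H$ on the path of a sweep along the columns of $U$, where $\delta\le1$. Scale the columns so that $\|u_i\|_H=1$, let $t$ be the vector of step sizes, and put $\Gamma=\Gamma(U,H)$.*

*(a) We have $\|t\|^2\le2e\,(f(y_0)-f(y_n))$.*

*(b) If $\Gamma\le1$, then $\|\nabla f(y_n)\|_{H^{-1}}^2\le C(\Gamma+n\delta^2)(f(y_1)-f(y_n))$.*

*(c) If $\nabla^2f\approx_\delta H$ on all of $\{x:f(x)\le f(y_0)\}$, then, for any value of $\Gamma$,*

$$f(y_n)-f^*\le C(\Gamma+n\delta^2)(f(y_1)-f^*).$$

**Proof** Taylor's theorem gives $t_j^2\le2e\,(f(y_{j-1})-f(y_j))$, and summing proves (a).

For (b), the eigenvalues of $M=U^THU$ lie in $[\frac13,3]$ by Inequality 2.3. Let $\bar H_j$ be the average Hessian on $[y_{j-1},y_j]$, and let $F$ be the matrix whose $j$th column is $U^T(\bar H_j-H)u_j$. Each column has norm at most $\sqrt3(e^\delta-1)$, so $\|F\|_F^2\le12n\delta^2$. Since $u_i^T\nabla f(y_i)=0$,

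$$u_i^T\nabla f(y_n)=\sum_{j>i}t_j\,u_i^T\bar H_ju_j=\sum_{j>i}(M+F)_{ij}t_j.$$

Neither $t_1$ nor the diagonal of $M$ appears here. As $H^{-1}=UM^{-1}U^T$, it follows that

$$\|\nabla f(y_n)\|_{H^{-1}}^2\le3\|U^T\nabla f(y_n)\|^2\le3\big(\|M-I\|_F+\|F\|_F\big)^2\sum_{j\ge2}t_j^2.$$

Inequality 2.3 and the bound on $t_j^2$ now give (b).

For (c), strong convexity on the level set gives $f(y_n)-f^*\le\frac e2\|\nabla f(y_n)\|_{H^{-1}}^2$. This settles the case $\Gamma\le1$. If $\Gamma>1$, we use $f(y_n)\le f(y_1)$. $\square$

To follow the whole run, define

$$\epsilon_k=f(x_k)-f^*,\quad D_k=\epsilon_k-\epsilon_{k+1},\quad H_k=\nabla^2f(x_k),\quad G_k=\Gamma(U_k,H_k),\quad\Gamma_k^*=\Gamma(U_k,H^*).$$

Let $\delta_k$ be the least $\delta$ such that $\nabla^2f\approx_\delta H_k$ on the path of sweep $k$, and put $\tau_k=\delta_k\big(1+\sqrt{n/(1+G_k)}\big)$. All of these quantities, as well as $x_{k+1}$, are $\mathcal F_k$-measurable. Theorem 2.8 therefore gives

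$$\mathbf E[1+G_{k+1}\mid\mathcal F_k]\le e^{14\tau_k}\Big(1+\Big(1-\frac1n\Big)G_k\Big). \tag{3.3}$$

Continuity of the Hessian is already enough for a qualitative result. We interpret $0/0$ as $0$.

**Theorem 3.4** *Under the standing assumptions of this section, Algorithm 3.1 satisfies $\epsilon_k^{1/k}\to0$ almost surely and $\mathbf E[\epsilon_{k+1}/\epsilon_k]\to0$.*

**Proof** On the initial level set, $f$ is strongly convex and its Hessian is uniformly continuous. Since $D_k\to0$, the steps tend to zero, and hence so do $\delta_k$ and $\tau_k$. By Inequality 3.3 and Lemma 2.9, almost surely $G_k\le1$ for infinitely many $k$. Along those indices, Lemma 3.2(b) gives $\nabla f(x_{k+1})\to0$. As $\epsilon_k$ is nonincreasing, $\epsilon_k\to0$ almost surely.

Fix $0<\delta\le\frac1{7n}$. Let $E_l\in\mathcal F_l$ be the event that $\nabla^2f\approx_\delta H^*$ on $\{x:f(x)\le f(x_l)\}$. Then $\operatorname{pr}(E_l)\to1$. On $E_l$, Corollary 2.6 applies to $\Gamma_k^*$ from time $l$ onward, and Lemma 3.2(c) gives

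$$\epsilon_{k+1}\le C(\Gamma_k^*+n\delta^2)\epsilon_k\qquad(k\ge l).$$

The variable $\Gamma_l^*$ takes only finitely many values, so

$$\limsup_k\mathbf E[\epsilon_{k+1}/\epsilon_k]\le1-\operatorname{pr}(E_l)+Cn^2\delta^2.$$

Next, condition on $\mathcal F_l$ and apply Lemma 2.9 to $\Gamma_k^*/(12n^2\delta^2)$ with $\eta_k=\frac1{4n}$. Almost surely on $E_l$, the indices with $\Gamma_k^*\le12n^2\delta^2$ have lower density at least $\frac12$, and thus $\limsup_k\epsilon_k^{1/k}\le Cn\delta$. Letting $l\to\infty$ and then $\delta\to0$ proves both claims. $\square$

### An Explicit Global Rate

Write $\|v\|_x=\|v\|_{\nabla^2f(x)}$. A closed convex function on an open convex domain is *self-concordant* if it is three times continuously differentiable and $|D^3f(x)[v,v,v]|\le2\|v\|_x^3$. Examples include convex quadratics and logarithmic barriers of polytopes. Every strongly convex $C^3$ function on $\mathbf R^n$ with a Lipschitz Hessian becomes self-concordant after multiplication by a suitable constant.

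For a self-concordant function with a positive definite Hessian and a minimizer, we use the following standard facts [15, Section 5.1]:

$$|D^3f(x)[u,v,v]|\le2\|u\|_x\|v\|_x^2, \tag{3.5}$$

$$\nabla^2f(y)\approx_{4r}\nabla^2f(x)\quad\text{if }r=\|y-x\|_x\le\tfrac12, \tag{3.6}$$

$$f(y)-f^*\ge\frac{r^2}{2(1+r)}\quad\text{where }r=\|y-x^*\|_{x^*}, \tag{3.7}$$

$$f(x)-f^*\le\lambda^2\quad\text{if }\lambda=\|\nabla f(x)\|_{\nabla^2f(x)^{-1}}\le\tfrac12. \tag{3.8}$$

By Inequality 3.7, the level sets are compact, so the standing assumptions hold.

**Theorem 3.9** *Let $f$ be self-concordant, with a positive definite Hessian and a minimizer. Run Algorithm 3.1 from any point $x_0$ of the domain and any invertible $U_0$. For $p\in(0,1)$, put*

$$K=\Big\lceil C\Big(n\ln\frac{2(1+G_0)}p+n^3\epsilon_0\Big)\Big\rceil,$$

*where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-p$, we have $\epsilon_K\le1$ and*

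$$f(x_{k+1})-f^*\le\Big(1-\frac1n\Big)^{k-K}\big(f(x_k)-f^*\big)\quad\text{for all }k\ge K.$$

*In particular, $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$ almost surely.*

**Proof** We first bound the movement of the Hessian by the decrease in $f$. Consider a line search with decrease $d>0$. For $t\in[0,1]$, define

$$\varphi(t)=f\big(y_i+t(y_{i-1}-y_i)\big),\qquad s(t)=\int_0^t\sqrt{\varphi''},\qquad q=\frac{\varphi'}{\sqrt{\varphi''}}.$$

Then $q(0)=0$, $q\ge0$ and $d\varphi/ds=q$. Self-concordance gives $dq/ds\ge1-q$, so $q\ge1-e^{-s}$. With $\ell=s(1)$, integration yields

$$d\ge\ell-1+e^{-\ell}\ge\frac{\ell^2}{2+\ell},$$

and hence $\ell\le d+\sqrt{2d}$. By Inequality 3.5, for each fixed $v\ne0$ the quantity $\ln(v^T\nabla^2f\,v)$ varies by at most $2\ell$ along the segment. Summing over the sweep gives

$$\delta_k\le2D_k+2\sqrt{2nD_k}. \tag{3.10}$$

Suppose that $nD_k\le c_0$, where $c_0$ is small. Then $\delta_k\le1$. By Lemma 3.2(a) and Inequality 2.3, every point $y$ of the path satisfies

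$$\|y-x_k\|_{x_k}^2\le2e\min\{n,2+G_k\}D_k\le\tfrac14.$$

Relation 3.6 now gives the sharper bound

$$\delta_k\le C\sqrt{\min\{n,2+G_k\}D_k}, \tag{3.11}$$

so that $\tau_k\le C\sqrt{nD_k}$. If instead $nD_k>c_0$, then Inequality 3.10 gives $\tau_k\le2\sqrt n\,\delta_k\le Cn^{3/2}D_k$. Since $\sum_jD_j\le\epsilon_0$, the Cauchy–Schwarz inequality yields

$$\sum_{j<k}\tau_j\le C\big(\sqrt{kn\epsilon_0}+n^{3/2}\epsilon_0\big). \tag{3.12}$$

Next we analyze the algorithm near $x^*$. Suppose that $\epsilon_k\le\frac1{64}$. By Inequality 3.7 and Relation 3.6,

$$\nabla^2f\approx_{8\sqrt{\epsilon_k}}H^*\quad\text{on }\{x:f(x)\le f(x_k)\}. \tag{3.13}$$

Theorem 2.4, Inequality 2.5 and Lemma 3.2(c) then provide a constant $C_1\ge1$ such that

$$\mathbf E[\Gamma_{k+1}^*\mid\mathcal F_k]\le\Big(1-\frac4{3n}+C_1\sqrt{\epsilon_k}\Big)\Gamma_k^*+C_1n\epsilon_k,\qquad\epsilon_{k+1}\le C_1(\Gamma_k^*+n\epsilon_k)\epsilon_k.$$

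For $\Psi_k=\Gamma_k^*+4C_1n\epsilon_k$, these bounds combine to give

$$\mathbf E[\Psi_{k+1}\mid\mathcal F_k]\le\Big(1-\frac4{3n}+C_1\sqrt{\epsilon_k}+4C_1^2n\epsilon_k\Big)\Gamma_k^*+\Big(\frac14+C_1n\epsilon_k\Big)4C_1n\epsilon_k.$$

Thus there is a constant $c_1\le\frac1{64}$ such that, whenever $\epsilon_k\le c_1/n^2$,

$$\mathbf E[\Psi_{k+1}\mid\mathcal F_k]\le\Big(1-\frac1n\Big)\Psi_k\quad\text{and}\quad\epsilon_{k+1}\le C_1\Psi_k\epsilon_k. \tag{3.14}$$

Once the condition $\epsilon_k\le c_1/n^2$ holds, it holds at all later times.

We now bound the time needed to reach this region. For a small constant $c_2$, define the stopping time

$$T=\min\{k:\ G_k\le1\text{ and }D_k\le c_2/n^2\}.$$

If $T$ is finite, Inequality 3.11 gives $\delta_T\le C\sqrt{c_2}/n$. Lemma 3.2(b) and the relation $H_{T+1}\approx_{\delta_T}H_T$ then give

$$\|\nabla f(x_{T+1})\|_{H_{T+1}^{-1}}^2\le CD_T.$$

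By Inequality 3.8, for $c_2$ small enough,

$$\epsilon_T=D_T+\epsilon_{T+1}\le CD_T\le c_1/n^2.$$

Since $G_T\le1$, Lemma 2.7 and Relation 3.13 also show that $\Psi_T\le C_2$ for an absolute constant $C_2$.

Put $\Lambda=\ln(2(1+G_0)/p)$, and let $b_k$ count the indices $j<k$ with $G_j>1$. By Lemma 2.9 and Inequalities 3.3 and 3.12, with probability at least $1-p/2$,

$$b_k\le2n\Lambda+Cn\big(\sqrt{kn\epsilon_0}+n^{3/2}\epsilon_0\big)\le2n\Lambda+\frac k2+Cn^3\epsilon_0\quad\text{for all }k.$$

At most $n^2\epsilon_0/c_2$ sweeps have $D_j>c_2/n^2$. Every integer $k\le T$ therefore satisfies $k\le b_k+n^2\epsilon_0/c_2$. On the event just described, this forces

$$T\le4n\Lambda+Cn^3\epsilon_0.$$

As $p$ is arbitrary, $T$ is almost surely finite.

Finally, by Inequality 3.14, the sequence $(1-\frac1n)^{-j}\Psi_{T+j}$ is a nonnegative supermartingale. With probability at least $1-p/2$ it never exceeds $2C_2/p$, and in that case

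$$\epsilon_{k+1}\le\frac{2C_1C_2}p\Big(1-\frac1n\Big)^{k-T}\epsilon_k\quad\text{for all }k\ge T.$$

When both events occur and the constant in $K$ is large enough, we have $K\ge T$ and $K-T\ge n\ln(2C_1C_2/p)$. This proves the stated rate. The last assertion follows by letting $p\to0$, since $f(x)-f^*$ is comparable to $\|x-x^*\|^2$ on the initial level set. $\square$

If $U_0=I$, then $1+G_0\le n\kappa_0$. Multiplying the ratios in Theorem 3.9 shows that, with probability at least $1-p$, a gap $\epsilon\in(0,1)$ is reached within

$$O\Big(n^2\ln\frac{n\kappa_0}p+n^4\epsilon_0+n^{3/2}\sqrt{\ln(1/\epsilon)}\Big)$$

line searches. The middle term is absorbed by the first when $\epsilon_0\le n^{-2}$. It can also be dropped for a quadratic, because every positive multiple of a convex quadratic is self-concordant.

### The Number of Lines per Sweep

Could a method obtain the effect of a sweep from far fewer than $n$ lines? To make the question precise, consider functions with $\nabla^2f\approx_\delta H$ everywhere, where $H$ is unknown. Every function in this section has that property near its minimizer, with $\delta$ as small as we wish. For fixed $n$, once the directions have been learned, a sweep multiplies the error $\|x-x^*\|_H$ by about $\delta$.

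Lemma 3.2(c) starts from $y_1$ rather than $y_0$, which allows a small saving. For an integer $m\ge1$, define the *$m$-pass variant* of Algorithm 3.1 by letting each sweep make $1+m(n-1)$ line searches, cycling through the columns of $U_k$. The update uses the first measurement of each column. The case $m=1$ is Algorithm 3.1.

**Proposition 3.15** *Suppose that $\nabla^2f\approx_\delta H$ on $\mathbf R^n$, where $0<\delta\le\frac1{7n}$. Put $k_0=\lceil n\ln(1+\Gamma(U_0,H)/(n\delta)^2)\rceil$. For each $k\ge1$, with probability at least $\frac34$, the $m$-pass variant satisfies*

$$\epsilon_{k_0+k}\le(Cn\delta)^{2mk}\epsilon_0.$$

**Proof** Sweep $j$ consists of $m$ groups of $n$ consecutive searches, where successive groups share one search. Applying Lemma 3.2(c) to each group gives $\epsilon_{j+1}\le X_j^m\epsilon_j$, with $X_j=C(\Gamma(U_j,H)+n\delta^2)$. By Corollary 2.6, $\mathbf E[X_j]\le Cn^2\delta^2$ for $j\ge k_0$. Bound the geometric mean of $X_{k_0},\dots,X_{k_0+k-1}$ by their arithmetic mean, and apply Markov's inequality. $\square$

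For the lower bound, a *directional search method* is any procedure that repeats the following step. It chooses a line through its current point, learns the entire restriction of $f$ to that line, and moves to some point of the line. Its choices may be randomized and may depend measurably on everything it has learned. This class contains Algorithm 3.1 and its variants. It also contains the algorithm of [9], with each curvature probe counted as a line.

The proof hides the minimizer in nested regions, a classical device in complexity lower bounds [14]. It then uses the fact that $n-1$ consecutive search lines lie in a hyperplane.

**Theorem 3.16** *Consider any directional search method started at $x_0$, any $\delta\in(0,1]$ and any integer $J\ge1$. There is a $C^\infty$ function $f$, with $\nabla^2f\approx_\delta I$ on $\mathbf R^n$ and $f(x_0)>f^*$, such that the point $x$ reached after $J(n-1)$ lines satisfies*

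$$f(x)-f^*\ge\Big(\frac{c\,\delta}{(nJ)^{3/2}}\Big)^{2J}\big(f(x_0)-f^*\big)$$

*with probability at least $\frac12$.*

**Proof** Take $x_0=0$. Let $\chi$ be a smooth radial function, with a fixed profile, that equals $1$ for $\|y\|\le\frac12$ and $0$ for $\|y\|\ge1$. For a small constant $c_3\le\frac14$, put

$$\gamma=c_3\delta,\qquad s=\frac\gamma{2\sqrt{(n+1)J}},\qquad\rho=\frac s{8nJ}.$$

For $0\le j<J$, let $\xi_j=(w_j,a_j)\in\mathbf R^n\times\mathbf R$ be independent centered Gaussian vectors with covariance $s^2I$. Set $z_0=0$ and $z_{j+1}=z_j+\rho^jw_j$, and let $S_j$ be the open ball with center $z_j$ and radius $\rho^j$. Starting from $f_0(x)=\frac12\|x\|^2$, define

$$g_j(x)=w_j^T\frac{x-z_j}{\rho^j}+a_j,\qquad f_{j+1}(x)=f_j(x)-\rho^{2j}\chi\Big(\frac{x-z_j}{\rho^j}\Big)g_j(x),$$

and let $f=f_J$. We extend the rules of the method arbitrarily, if necessary, so that it can be run on all of these functions.

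Let $E$ be the event that $\|\xi_j\|\le\gamma$ for every $j$. By Markov's inequality, $\operatorname{pr}(E)\ge\frac34$. On $E$, the ball $S_{j+1}$ lies within the ball of radius $\rho^j/2$ about $z_j$. By induction, $f_j$ equals $\frac12\|x-z_j\|^2$ plus a constant on $S_j$. The Hessians of the corrections $f_{j+1}-f_j$ are nonzero only on disjoint annuli, and each has spectral norm at most $C\gamma$. For small $c_3$, it follows that on $E$ we have $\nabla^2f\approx_\delta I$, and the minimizer is $z_J\in S_0$. Almost surely $z_J\ne0$.

Let $A_j$ be the event that, when the method is run on $f_{j+1}$, its first $j(n-1)$ lines miss $S_j$ and one of the next $n-1$ lines meets $S_{j+1}$. We claim that $\operatorname{pr}(A_j)\le\frac1{4J}$.

Condition on the internal randomness of the method and on $\xi_0,\dots,\xi_{j-1}$. Since $f_{j+1}=f_j$ outside $S_j$, whether the first $j(n-1)$ lines miss $S_j$ does not depend on $\xi_j$. Suppose that they do miss it, in which case they reveal nothing about $\xi_j$. Call the next lines $L_1,\dots,L_{n-1}$.

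After $L_i$ is chosen, reveal $g_j$ on all of $L_1,\dots,L_i$ if at least one of them meets $S_j$, and otherwise reveal nothing. This information determines everything that the method observes. It consists of adaptively chosen linear functionals of $\xi_j$. When $L_i$ is chosen, the conditional distribution of $\xi_j$ is therefore Gaussian with covariance $s^2\Pi$, where $\Pi$ is the orthogonal projection onto the common kernel of the functionals revealed so far.

Since $i\le n-1$, there is a unit vector $v$ orthogonal to the directions of $L_1,\dots,L_i$. Consecutive lines intersect, so $v^T(x-z_j)/\rho^j$ takes a single value $\alpha$ on their union. If anything has been revealed, then $|\alpha|\le1$ and $(v,-\alpha)$ belongs to the kernel. Otherwise $\Pi=I$. In both cases, the conditional variance of $v^Tw_j$ is

$$s^2\|\Pi(v,0)\|^2\ge s^2/2.$$

The line $L_i$ can meet $S_{j+1}$ only if $|v^Tw_j-\alpha|<\rho$. This has conditional probability at most $2\rho/s=\frac1{4nJ}$, and summing over $i$ proves the claim.

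With probability at least $\frac12$, then, $E$ occurs and no $A_j$ does. On this event we show by induction that, in the run on $f$, the first $j(n-1)$ lines miss $S_j$. The case $j=0$ is vacuous. Since $f=f_{j+1}$ outside $S_{j+1}$, the runs on these two functions choose the same lines up to and including the first line that meets $S_{j+1}$. By the induction hypothesis, the index of that line exceeds $j(n-1)$. It must also exceed $(j+1)(n-1)$, since otherwise $A_j$ would occur.

Taking $j=J$ gives $\|x-z_J\|\ge\rho^J$. Hence $f(x)-f^*\ge\rho^{2J}/(2e)$, whereas $f(0)-f^*\le e/2$. By Fubini's theorem, some fixed choice of $\xi_0,\dots,\xi_{J-1}$ in $E$, with $z_J\ne0$, gives these bounds with probability at least $\frac12$ over the randomness of the method. Since $\rho\ge c\delta/(nJ)^{3/2}$, the result follows. $\square$

To compare the two bounds, fix $n$, $m$ and the initial defect. Let $\delta\to0$, with $k=\lceil\ln^2(1/\delta)\rceil$ and $J=mk$. The $m$-pass variant reduces the gap by the factor $\delta^{(2+o(1))J}$ using $(n-1+\frac1m+o(1))J$ lines. No directional search method can guarantee a larger leading exponent with $(n-1)J$ lines. In this regime, the infimum of the number of lines needed per factor $\delta$ in the error is exactly $n-1$, and Algorithm 3.1 uses $n$.

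## 4 Conclusion

The curvatures found during the line searches are enough to keep a set of directions nearly conjugate, provided the directions are rescaled and randomly mixed after each sweep. Because the update is affine-invariant, it tolerates relative changes in the Hessian regardless of conditioning. This carries superlinear convergence from one sweep to the next beyond the quadratics of [9], with an explicit global rate for nondegenerate self-concordant functions.

These results concern Algorithm 3.1 rather than the original algorithm of [9], and they assume exact line searches. We do not claim that the term $n^3\epsilon_0$ is sharp. Newton's method with finite differences, which spends on the order of $n^2$ evaluations on each Hessian, has a higher order of convergence and a better dependence on $\epsilon_0$. Our optimality statement is confined to the regime described after Theorem 3.16. It remains open whether the rate in Theorem 3.9 survives when each line search is replaced by a fixed number of function evaluations.

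## References

[1] R.N. Bracewell. The fast Hartley transform. *Proceedings of the IEEE*, 72:1010–1018, 1984.

[2] K.W. Brodlie. A new direction set method for unconstrained minimization without evaluating derivatives. *Journal of the Institute of Mathematics and Its Applications*, 15:385–396, 1975.

[3] R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

[4] Y. Chen and S. Liu. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732, 2025.

[5] I. Detherage and R. Shah. A unified perspective on orthogonalization and diagonalization. arXiv preprint, 2025.

[6] F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr and U. Köthe. On the convergence rate of Gaussianization with random rotations. arXiv:2306.13520, 2023.

[7] T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732, 2020.

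[8] Q. Jin and A. Mokhtari. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361, 2025.

[9] D. Leventhal and A.S. Lewis. Randomized Hessian estimation and directional search. *Optimization*, 60(3):329–345, 2011. Theorem numbers refer to the preprint of September 2008.

[10] D. Lin, H. Ye and Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *Journal of Machine Learning Research*, 23, 2022.

[11] Z. Liu and J. Fan. A unified zeroth-order proximal Newton-type framework for composite optimization. arXiv:2605.06016, 2026.

[12] A. Maritan, S. Dey and L. Schenato. FedZeN: Towards superlinear zeroth-order federated learning via incremental Hessian estimation. arXiv:2309.17174, 2023.

[13] L. Nazareth. Generation of conjugate directions for unconstrained minimization without derivatives. *Mathematics of Computation*, 30(133):115–131, 1976.

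[14] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* John Wiley & Sons, 1983.

[15] Yu. Nesterov. *Lectures on Convex Optimization.* Springer, second edition, 2018.

[16] M.J.D. Powell. An efficient method for finding the minimum of a function of several variables without calculating derivatives. *The Computer Journal*, 7:155–162, 1964.

[17] M.J.D. Powell. A view of unconstrained minimization algorithms that do not require derivatives. *ACM Transactions on Mathematical Software*, 1:97–107, 1975.

[18] S.U. Stich, C.L. Müller and B. Gärtner. Variable metric random pursuit. *Mathematical Programming*, 156:549–579, 2016.

[19] Ph.L. Toint and F.M. Callier. On the accelerating property of an algorithm for function minimization without calculating derivatives. *Journal of Optimization Theory and Applications*, 23:531–547, 1977.
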